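\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}

\newcommand{\CA}{\ensuremath{\Pi^1_1\text{-}\mathsf{CA}_0}}
\newcommand{\ATR}{\ensuremath{\mathsf{ATR}_0}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Sat}{\mathrm{Sat}}
\newcommand{\FF}{\mathbf{F}}
\newcommand{\nat}{\mathbb{N}}
\newcommand{\Old}{\mathit{Old}}
\newcommand{\New}{\mathit{New}}

\title{Recursion through Existential Refinement Quantifiers\\
and the Gap Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Achilleos and Lampis placed the existential fragment of one-agent Refinement
Modal Logic in PSPACE by means of a tableau that tracks a short sequence of
successively refined models. We let this sequence grow without bound, by adding
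least fixed points whose recursion passes through the existential refinement
quantifiers. Each quantifier is indexed by a group of agents, and no frame
conditions are imposed. We prove that satisfiability and model checking are
decidable exactly when the available groups are linearly ordered by inclusion.
Our main result determines the complexity of the decidable cases taken together:
a language reduces in polynomial time to one of them if and only if it is
decided by an algorithm whose termination is provable in \CA. In particular,
some fixed number of agents gives a decidable modal logic outside
$\FF_{\varepsilon_0}$, and no algorithm for all the decidable cases at once can
be proved to terminate in \CA. For one agent, satisfiability is
$\FF_{\omega^\omega}$-complete.
\end{abstract}

\section{Introduction}

This paper is about the price of repeating a change of model an unbounded number
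of times. We add least fixed points to the existential fragment of Refinement
Modal Logic (RML) \cite{rml}, find exactly when the resulting logic is
decidable, and show that its decidable cases are as hard as the provably
recursive sets of \CA, the strongest of the five standard systems of reverse
mathematics \cite{sosoa}.

In RML the formula $\exists_B\phi$ says that $\phi$ can be made true by passing
to a bisimilar model and deleting transitions of the agents in $B$. This
describes an informative event, or a controller who gives up some of her moves.
RML is decidable \cite{rml}. For one agent, Bozzelli, van Ditmarsch and
Pinchinat \cite{oneagent} determined its complexity, and Achilleos and Lampis
\cite{al} showed that its existential fragment is no harder than $\mathsf{K}$.
Their algorithm stores a sequence of models, each refining the previous one. It
runs in polynomial space because the quantifier depth of the formula bounds the
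length of this sequence.

That bound is also a limit on what can be said. Consider the equation
\[
X \;=\; \mathit{goal}\ \lor\
\exists_{\{a\}}(\phi\land\Diamond_a\top\land\Box_aX\land\Box_bX).
\]
Its least solution says that the moves of $a$ can be pruned, and pruned again
after every step, so that $\phi$ is maintained and every run reaches the goal.
A deleted move never comes back, so $X$ must denote a class of pointed models.
This reading differs from that of the refinement $\mu$-calculus of \cite{rml},
where a variable denotes a set of states of the current model and every formula
translates into the ordinary $\mu$-calculus. It is the reading that Miller and
Moss \cite{mm} use for iterated relativization, where it leads to
undecidability. We know of no earlier study of it for refinement quantifiers.

We first prove a dichotomy. If two of the available groups are incomparable,
satisfiability is undecidable (Theorem~\ref{thm:undec}). If the groups form a
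chain, it is decidable (Theorem~\ref{thm:alg}). The reason is that several
refinements for subgroups of $B$ compose to one refinement for $B$. For a chain
of groups, this is the gap condition in Friedman's extension of Kruskal's tree
theorem \cite{simpson}.

Our main result is that the whole strength of Friedman's theorem is needed. A
language reduces in polynomial time to satisfiability for some chain of groups
if and only if it is provably recursive in \CA\ (Theorem~\ref{thm:main}). Hence
some fixed chain gives a decidable logic that has no decision procedure provably
total in Peano arithmetic, or even in \ATR. The dichotomy and the main result
also hold for model checking (Theorem~\ref{thm:mc}). The main result concerns
the family of all chains, and we do not locate each member of the family. We do
so for the one-agent setting of \cite{al}, where satisfiability is
$\FF_{\omega^\omega}$-complete (Theorem~\ref{thm:one}).

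For comparison, Kruskal's theorem has been used to decide products of modal
logics with expanding domains, with non-primitive recursive lower bounds
\cite{gkwz}. The highest published lower bound that we know for a decidable
modal or temporal logic is the $\FF_{\varepsilon_0}$-hardness of freeze LTL with
ordered attributes \cite{dt}. Priority channel systems, which use a gap
condition on words, are $\FF_{\varepsilon_0}$-complete as well \cite{hss}; see
\cite{schmitz,bs} for further problems at and below this level. Such lower
bounds usually run a Hardy computation forwards and backwards in a way that
tolerates errors. We argue differently. One player in a game must spell out a
long bad sequence of trees, and his opponent may at any time order him to verify
his last step forever.

Section~\ref{sec:defs} defines the logic. Section~\ref{sec:tab} adapts the
tableaux of \cite{al}, and Section~\ref{sec:alg} derives the algorithm from
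them. Section~\ref{sec:hard} proves the main lower bound.
Section~\ref{sec:queue} treats incomparable groups and the one-agent case, and
Section~\ref{sec:mc} treats model checking.

\section{Preliminaries}\label{sec:defs}

Fix a finite set $A$ of agents and a non-empty family $\G$ of non-empty subsets
of $A$, called \emph{groups}. We call $\G$ a \emph{chain} if it is linearly
ordered by inclusion. A \emph{model} is a countable pointed Kripke structure
with one relation for each agent. We write $M\to_aM'$ if $M'$ arises from $M$ by
moving the point along an $a$-transition.

For $B\subseteq A$, let $\succeq_B$ be the largest relation between models such
that $M\succeq_BN$ implies the following.
\begin{itemize}
\item The points of $M$ and $N$ have the same valuation.
\item (Back) If $N\to_aN'$, then $M\to_aM'$ for some $M'\succeq_BN'$.
\item (Forth) If $a\notin B$ and $M\to_aM'$, then $N\to_aN'$ for some $N'$ with
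$M'\succeq_BN'$.
\end{itemize}
This is $B$-refinement in the sense of \cite{rml}. By maximality, the three
conditions are also sufficient for $M\succeq_BN$. Each $\succeq_B$ is a
preorder, $\succeq_\emptyset$ is bisimilarity, and $B\subseteq B'$ implies
${\succeq_B}\subseteq{\succeq_{B'}}$.

Formulas are given by
\[
\phi::=\top\mid\bot\mid p\mid\neg p\mid X\mid\phi\land\phi\mid\phi\lor\phi\mid
\Diamond_a\phi\mid\Box_a\phi\mid\exists_B\phi\qquad(a\in A,\ B\in\G),
\]
where $M\models\exists_B\phi$ if $M\succeq_BN$ for some $N\models\phi$. A formula
comes with finitely many equations $X=\phi_X$, one for each variable. Variables
denote sets of models (say with states in $\nat$) and are interpreted by the
least solution of the equations. This solution is reached in transfinite stages,
each closed under bisimilarity. If $M\models X$, the \emph{rank} of $X$ at $M$
is the first stage at which $M$ enters $X$. We write $\Sat(A,\G)$ for the
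satisfiability problem.

By giving each subformula its own variable, we may assume that every right-hand
side is a constant, a literal, or one operator applied to variables. We identify
subformulas with their variables. A variable is \emph{active} if its operator is
$\land$, $\lor$ or $\exists_B$.

A language is \emph{provably recursive} in a theory if it is decided by a Turing
machine that the theory proves to halt on all inputs. The class $\FF_\alpha$
consists of the problems decidable in time $F_\alpha(p(n))$, where $F_\alpha$ is
the $\alpha$th fast-growing function and $p$ belongs to a lower level of the
fast-growing hierarchy \cite{schmitz}. Trees are finite and rooted, and grow
downwards.

\begin{fact}[Friedman; see \cite{simpson,freund}]\label{fact:gap}
Let $T_0,T_1,\dots$ be an infinite sequence of trees with node labels in
$\{0,\dots,k\}$. There are $i<j$ and an injection $f:T_i\to T_j$ that preserves
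labels and closest common ancestors, such that whenever $v$ is a child of $u$,
every node strictly between $f(u)$ and $f(v)$ has a label at least that of $v$.
For each fixed $k$, this statement is provable in \CA.
\end{fact}

\section{Tableaux}\label{sec:tab}

In \cite{al} a formula carries two prefixes, one for a model and one for a
state. We gather the formulas with the same state prefix into one object, and we
record which group was used to create each model.

A \emph{configuration} $C$ is a tree whose edges are labelled by groups and
whose nodes $u$ are labelled by sets $\Gamma(u)$ of variables. A
\emph{realization} assigns to each node $u$ a model $M_u\models\Gamma(u)$, so
that $M_u\succeq_BM_v$ whenever an edge labelled $B$ leads from $u$ to its child
$v$. Thus $\phi$ is satisfiable if and only if the single node labelled
$\{\phi\}$ is realizable.

An \emph{expansion} of $C$ replaces all occurrences of active variables at once.
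It replaces $Y\land Z$ by $Y$ and $Z$, and $Y\lor Z$ by one of the two. It
replaces $\exists_BY$ by a new child labelled $\{Y\}$, attached by an edge
labelled $B$. A configuration without active variables is \emph{basic}. It has a
\emph{clash} if it contains $\bot$, or contains both $p$ and $\neg p$, possibly
at different nodes.

Let $S_a(u)$ be the least set of nodes that contains $u$, is closed under
parents, and is closed under passing to a child along an edge whose group does
not contain $a$. Informally, these are the models in which an $a$-transition of
$M_u$ must also exist. A \emph{demand} of a basic configuration $C$ is a pair
$\delta=(u,\Diamond_aY)$ with $\Diamond_aY\in\Gamma(u)$. The configuration
$C[\delta]$ is the restriction of the tree to $S_a(u)$, in which each $v$ is
labelled $\{Z:\Box_aZ\in\Gamma(v)\}$ and $Y$ is added at $u$.

Given a realization, let $\rho$ be the least ordinal above the ranks of all
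occurrences of variables in their models. Define $\rho'$ in the same way from
the active occurrences. The \emph{weight} of a realizable configuration is the
lexicographically least pair $(\rho,\rho')$ over its realizations.

\begin{lemma}\label{lem:rules}
\begin{enumerate}
\item[(a)] A non-basic configuration is realizable if and only if one of its
expansions is.
\item[(b)] A basic configuration $C$ is realizable if and only if it has no
clash and $C[\delta]$ is realizable for every demand $\delta$.
\end{enumerate}
If $C$ is realizable, then in (a) some expansion has smaller weight than $C$,
and in (b) every $C[\delta]$ has smaller weight than $C$.
\end{lemma}

\begin{proof}
In both parts, for the direction from left to right we start from a realization
that attains the weight.

(a) Each active occurrence is justified by occurrences of smaller rank: two
conjuncts, a disjunct, or a variable in a refined model. Expanding accordingly
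does not increase $\rho$ and decreases $\rho'$. The converse holds because the
variables satisfy their equations.

(b) All the $M_u$ have the same valuation at their points, so there is no clash.
For $\delta=(u,\Diamond_aY)$, choose $M_u\to_aN_u$ such that $Y$ holds at $N_u$
with smaller rank than $\Diamond_aY$ at $M_u$. Propagate this choice outwards
from $u$ through $S_a(u)$, using Back when going to a parent and Forth when
going to a child. Each edge is crossed once, so we obtain models $N_v$ with
$M_v\to_aN_v$ that realize $C[\delta]$. Every new occurrence has smaller rank
than an old one, so $\rho$ decreases.

Conversely, let $(N^\delta_v)_v$ realize $C[\delta]$ for each demand $\delta$.
Let $M_v$ have a fresh point whose valuation consists of the positive literals
of $C$. For each demand $\delta=(u,\Diamond_aY)$ with $v\in S_a(u)$, give this
point an $a$-transition to a copy of $N^\delta_v$. Then $M_v\models\Gamma(v)$.
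For each edge of $C$, the two closure properties of $S_a(u)$ give Back and
Forth.
\end{proof}

A \emph{tableau} is a finite tree of configurations. In it, a non-basic
configuration has one of its expansions as its only child. A basic configuration
$C$ has no clash, and its children are all the $C[\delta]$. By
Lemma~\ref{lem:rules}, a configuration is realizable if and only if it is the
root of a tableau: use induction on the weight in one direction and on the
height in the other. Hence $\Sat(A,\G)$ is always recursively enumerable.
Moreover, a satisfiable formula has a finite model that uses only its own atoms
and the agents of its own diamonds.

\section{A Satisfiability Algorithm}\label{sec:alg}

With recursion, the depth of a configuration is no longer bounded, so we need
another reason to stop the search. Consider trees with groups on their edges and
colours on their nodes. Write $C\le D$ if there is a colour-preserving map from
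the nodes of $C$ to those of $D$ that sends each edge labelled $B$ to a downward
path whose labels are all subsets of $B$.

For configurations the colours are the sets $\Gamma(u)$. If $C\le D$, then by
transitivity of $\succeq_B$ every realization of $D$ pulls back to one of $C$.
In particular, if $D$ is realizable, the weight of $C$ is at most that of $D$.

\begin{lemma}\label{lem:wqo}
Let $\G$ be a chain $B_1\subset\dots\subset B_k$. Every infinite sequence
$C_0,C_1,\dots$ of trees over a finite set of colours has $i<j$ with
$C_i\le C_j$. For each fixed $k$, this is provable in \CA.
\end{lemma}

\begin{proof}
Label the root by $0$, and label a node by $k-\ell$ if the edge into it carries
$B_\ell$. Choose pairwise non-isomorphic trees $Z_c$ of equal size, one for each
colour $c$, and label all their nodes by $k$. Attach a copy of $Z_c$ below each
node of colour $c$. Fact~\ref{fact:gap} gives $i<j$ and an embedding $f$ between
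the resulting trees.

Original nodes are those with labels below $k$, so they go to original nodes. By
the gap condition, the tree attached to $u$ goes into the tree attached to
$f(u)$. These two trees have the same size, so they are isomorphic, and $u$ and
$f(u)$ have the same colour. Finally, let an edge from $u$ to $v$ carry
$B_\ell$. All nodes after $f(u)$ on the path to $f(v)$ are original and have
labels at least $k-\ell$. So all edges of this path carry subsets of $B_\ell$.
Apart from Fact~\ref{fact:gap}, the argument is finitary.
\end{proof}

The algorithm calls the following procedure on the single node labelled
$\{\phi\}$, with $H=\emptyset$.

\begin{center}
\fbox{\begin{minipage}{0.9\textwidth}
$\textsc{Search}(C,H)$:
\begin{enumerate}
\item If $D\le C$ for some $D\in H$, reject.
\item If $C$ is not basic, accept if and only if
$\textsc{Search}(C',H\cup\{C\})$ accepts for some expansion $C'$.
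\item If $C$ is basic, accept if and only if it has no clash and
$\textsc{Search}(C[\delta],H\cup\{C\})$ accepts for every demand $\delta$.
\end{enumerate}
\end{minipage}}
\end{center}

\begin{theorem}\label{thm:alg}
Satisfiability is decidable when $\G$ is a chain, even if $A$ and $\G$ are part
of the input. For each fixed $A$ and chain $\G$, the problem $\Sat(A,\G)$ is
provably recursive in \CA.
\end{theorem}

\begin{proof}
The tree of recursive calls is finitely branching. By step~1 and
Lemma~\ref{lem:wqo} it has no infinite branch, so it is finite by K\"onig's
lemma. For a fixed chain this argument can be carried out in \CA.

An accepting run yields a tableau. Conversely, suppose that $C$ is realizable
and that all members of $H$ are realizable and have larger weight than $C$. Then
step~1 does not reject. By Lemma~\ref{lem:rules} and induction on the weight,
the call accepts.
\end{proof}

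\section{Hardness for Chains of Groups}\label{sec:hard}

Let $\Sat_k$ be the satisfiability problem for the agents $a_1,\dots,a_k,t$ and
the groups $B_\ell=\{a_1,\dots,a_\ell\}$, $1\le\ell\le k$. An edge labelled
$B_\ell$ has \emph{level} $\ell$. Since $t$ belongs to no group, $S_t(u)$ is
always the whole tree. We use $t$-transitions as time steps.

We first show that the logic can describe a game in which a tree is built and
inspected. We then attach to each input a long sequence of trees, and design a
game that one player can win only by going through the whole sequence.

\paragraph{A game on trees.}
A \emph{program} has finitely many states and finitely many \emph{registers}. A
position consists of a state, a tree with levels on its edges, and a set of
nodes for each register. Initially the tree is a single node, which is held in
one designated register. The players are Runner and Stopper. Runner wins the
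infinite plays, and Stopper wins the plays that stop. Each state $q$ carries one
of the following instructions, and the last four name a next state $q'$.
\begin{itemize}
\item \textsf{either} $q_1,q_2$: Runner selects the next state.
\item \textsf{both} $q_1,q_2$: Stopper selects the next state.
\item \textsf{assign}: every register is replaced, simultaneously, by a
specified union of registers (possibly the empty union).
\item \textsf{choose} $X$: Runner replaces $X$ by a one-element subset. If $X$
is empty, the play stops.
\item \textsf{grow}$_\ell$ $X$: each node of $X$ gets a new child by an edge of
level $\ell$, and $X$ becomes the set of these children.
\item \textsf{test}$_\ell$ $X,Y$, for distinct registers $X,Y$: the play stops
unless $S_{a_\ell}(u)$ meets $Y$ for some $u\in X$.
\end{itemize}

\begin{lemma}\label{lem:game}
From a program one can compute in polynomial time an instance of $\Sat_k$, with
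logarithmically many atoms, that is satisfiable if and only if Stopper has a
winning strategy.
\end{lemma}

\begin{proof}
Code the states in binary by mutually exclusive conjunctions of literals $[q]$,
and take one more atom $e$. Write $\Diamond,\Box$ for $\Diamond_t,\Box_t$. For
each state $q$ and register $Z$ we have the equations
\[
Q_q=[q]\land\kappa_q,\qquad R_Z=\bigvee_q\,([q]\land\theta_{q,Z}).
\]
We put $\kappa_q=\Diamond Q_{q'}$ and $\theta_{q,Z}=\Box R_Z$, with the
following exceptions.
\[
\begin{array}{ll}
\textsf{either}: & \kappa_q=\Diamond Q_{q_1}\land\Diamond Q_{q_2}\\
\textsf{both}: & \kappa_q=\Diamond Q_{q_1}\lor\Diamond Q_{q_2}\\
\textsf{assign}: & \theta_{q,Z}=\bigwedge\{\Box R_Y:
   Z\text{ occurs in the union assigned to }Y\}\\
\textsf{choose }X: & \kappa_q=\Box Q_{q'},\qquad\theta_{q,X}=\Diamond R_X\\
\textsf{grow}_\ell\ X: & \theta_{q,X}=\exists_{B_\ell}\Box R_X\\
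\textsf{test}_\ell\ X,Y: & \kappa_q=e\lor\Diamond Q_{q'},\qquad
  \theta_{q,X}=\Box R_X\land(\neg e\lor\Diamond_{a_\ell}\top),\\
 & \theta_{q,Y}=\Box R_Y\land(\neg e\lor\Box_{a_\ell}\bot)
\end{array}
\]
For a position $P$ with state $q$, let $C(P)$ be its tree with $Q_q$ at the root
and $R_Z$ at the nodes of $Z$, for every $Z$. We show that $C(P)$ is realizable
if and only if Stopper wins from $P$. The lemma is the case of the initial
position.

Suppose that $C(P)$ is realized. All its models satisfy $[q]$, so those in $Z$
satisfy $\theta_{q,Z}$. For \textsf{grow}, add the witnesses of the quantifiers
as new children. For a \textsf{test} that does not stop the play, $e$ must be
false: otherwise an $a_\ell$-transition at a node of $X$ would propagate to a
node of $Y$. Now the propagation of Lemma~\ref{lem:rules}(b) turns each
$t$-diamond into a realization of $C(P')$ for the corresponding next position
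$P'$. We obtain one next position for \textsf{both}, and all next positions for
the other instructions. The disjuncts and witnesses can be chosen so that the
rank of the variable $Q$ at the root decreases. By induction on this rank,
Stopper wins.

Suppose that Stopper wins. The game is finitely branching, so she wins within a
bounded number of moves, and we use induction on this number. Expand $C(P)$ to a
basic configuration by selecting the disjuncts that contain $[q]$ and following
her strategy at \textsf{both}. Make $e$ true exactly when a test stops the play.
There is no clash. If the play continues, each demand leads to $C(P')$ for a
position $P'$ from which she wins sooner. If it stops at \textsf{choose}, there
is no demand. If it stops at \textsf{test}, each demand leads to a configuration
that contains only $\top$. By Lemma~\ref{lem:rules}, $C(P)$ is realizable.
\end{proof}

Write $u\le_\ell v$ if $v$ equals $u$ or lies below it, and all edges from $u$
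to $v$ have level at most $\ell$. This holds exactly when $u\in S_{a_1}(v)$ and,
in case $\ell<k$, also $v\in S_{a_{\ell+1}}(u)$. So it can be tested for nodes
held in one-element registers, which we call \emph{pebbles}.

Consider a condition on pebbles built from the relations $\le_\ell$ by $\land$,
$\lor$ and quantifiers $\exists v\in Z$. Membership in a register is an example,
since $u=v$ is equivalent to $u\le_kv\le_ku$. A program can \emph{assert} such a
condition, using \textsf{either} for $\lor$ and \textsf{choose} on a copy of $Z$
for a quantifier. Runner can get past the assertion if and only if the condition
is true. Negation is not available, and this is the main obstacle below: a
program cannot check that Runner has not skipped a node.

\paragraph{Long bad sequences.}
A \emph{$K$-tree} is a tree with labels in $\{0,\dots,K-1\}$ in which each node
has at most one left child and at most one right child. Write $U\sqsubseteq V$
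if there is a label-preserving map $f:U\to V$ with the following property.
Whenever $v$ is the left (right) child of $u$, the node $f(v)$ lies in the left
(right) subtree of $f(u)$, and all nodes strictly between $f(u)$ and $f(v)$ have
labels at least that of $v$. Such a map is injective, and it preserves and
reflects the ancestor relation. If $U$ and $V$ have the same size, it is
therefore an isomorphism.

We use Buchholz's ordinal notations \cite{buchholz}. A \emph{term} is a sum
$D_{v_1}\alpha_1+\dots+D_{v_r}\alpha_r$, where $r\ge0$, the $v_i$ are natural
numbers and the $\alpha_i$ are terms. The empty sum is $0$. Sums are ordered
lexicographically, and summands $D_v\alpha$ are ordered lexicographically by
$(v,\alpha)$. Let $G_u(D_v\alpha)$ be $\{\alpha\}\cup G_u(\alpha)$ if $v\ge u$,
and empty otherwise. For a sum, $G_u$ is the union over its summands. A term is
\emph{normal} if all sums in it are non-increasing and, for each subterm
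$D_v\alpha$, all members of $G_v(\alpha)$ are smaller than $\alpha$. The normal
terms that lie below $D_0D_m0$ for some $m$ represent the ordinals below
$\psi_0(\Omega_\omega)$, the proof-theoretic ordinal of \CA. We need the
following standard consequence of the ordinal analysis.

\begin{fact}[\cite{bfps,buchholz}, in the descent recursive form of
\cite{fs,rathjen}]\label{fact:descent}
Let $f$ be a provably total recursive function of \CA. There are a number $m$
and primitive recursive functions $g,h$ such that every $h(x,i)$ is a normal
term below $D_0D_m0$, and $f(x)=g(x,N)$ for the least $N$ with
$h(x,N)\le h(x,N+1)$.
\end{fact}

The next lemma is a space-bounded form of two arguments of Friedman
\cite{simpson}: gap embeddings respect the order of notations, and descending
sequences can be slowed down.

\begin{lemma}\label{lem:seq}
Let $L$ be provably recursive in \CA. There are constants $K$ and $c$ such that
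every word $x$ determines a number $n_1\ge n_0=|x|+7$ and $K$-trees
$V_{n_0},\dots,V_{n_1}$ with the following properties.
\begin{enumerate}
\item[(i)] $V_n$ has exactly $cn$ nodes.
\item[(ii)] If $n<n'$, then $V_n\not\sqsubseteq V_{n'}$.
\item[(iii)] Given $x$ and $n\ge n_0$, one can compare $n$ with $n_1$, compute
$V_n$ if $n\le n_1$, and decide whether $x\in L$ if $n=n_1$, all in space $O(n)$
and time polynomial in $n$.
\end{enumerate}
\end{lemma}

\begin{proof}
Apply Fact~\ref{fact:descent} to the characteristic function of $L$. Put
$\beta_0=D_0D_m0$ and $\beta_{i+1}=h(x,i)$ for $i\le N$, so that
$\beta_0>\dots>\beta_{N+1}$. These terms use only indices up to $m$. Indeed,
their summands have the form $D_0\gamma$ with $\gamma\le D_m0$, and every
argument occurring inside $\gamma$ belongs to $G_0(\gamma)$ and so is smaller
than $D_m0$.

For $\alpha=D_{v_1}\alpha_1+\dots+D_{v_r}\alpha_r$, define a tree $T(\alpha)$ as
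follows. Its \emph{spine} is a path of $r+1$ nodes labelled $m+1$, going right
from the root. For $i\le r$, the $i$th spine node has a left child labelled
$v_i$, whose left subtree is $T(\alpha_i)$. We claim that for normal
$\alpha,\beta$ with indices up to $m$,
\begin{equation}\label{eq:reflect}
\text{if $T(\alpha)\sqsubseteq T(\beta)$ by a map sending the root into the
spine, then $\alpha\le\beta$.}
\end{equation}
We use induction on the size of $\alpha$. By the gap condition the whole spine
goes into the spine, say its $i$th node to the $j$th, where $j\ge i$. Let
$D_w\delta$ be the $j$th summand of $\beta$. The node of $D_{v_i}\alpha_i$ goes
to the node of a subterm $D_{v_i}\gamma$ of $D_w\delta$, and all indices on the
way, including $w$, are at least $v_i$. The root of $T(\alpha_i)$ goes into the
spine of $T(\gamma)$, so $\alpha_i\le\gamma$ by induction. Now either $w>v_i$,
or $w=v_i$ and $\gamma\in\{\delta\}\cup G_w(\delta)$, in which case
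$\gamma\le\delta$ by normality. In both cases
$D_{v_i}\alpha_i\le D_w\delta$, which is at most the $i$th summand of $\beta$.
This proves \eqref{eq:reflect}.

Let $E$ be a Turing machine that on input $x$ prints
$T(\beta_1),\dots,T(\beta_{N+1})$ and then the answer $g(x,N)$. We can arrange
that its $j$th output is complete within $b(|x|+j)$ steps, for a monotone
primitive recursive function $b$. Let $F_0(n)=n+1$ and $F_{r+1}(n)=F_r^n(n)$,
and fix $d$ such that $F_d(n)\ge b(n)$ for all $n\ge2$.

We define a pair $(i,y)$, with $y=(y_d,\dots,y_0)\in\nat^{d+1}$, at each time
$n\ge n_0$. At time $n_0$ it is $(0,(1,0,\dots,0))$. From time $n$ to time $n+1$
it changes as follows.
\begin{itemize}
\item If $y\ne0$, take the least $r$ with $y_r>0$ and decrement $y_r$. If $r>0$,
also set $y_{r-1}=n$.
\item If $y=0$ and $i\le N$, pass to $(i+1,(1,0,\dots,0))$.
\item If $y=0$ and $i=N+1$, stop and put $n_1=n$.
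\end{itemize}
By induction on $r$, using up one unit of $y_r$ and everything it creates
advances the time from $n$ to at least $F_r(n)$. The phase with first component
$i$ starts at a time at least $n_0+i$. So it ends at a time
$n\ge b(|x|+i+1)$, and $E$ completes its $(i+1)$st output within $n$ steps.
Consequently, running $E$ for $n$ steps supplies everything needed to follow the
process up to time $n$, including the answer if $n=n_1$. Also, at time $n$ we
have $|T(\beta_i)|\le n$ (note that $|T(\beta_0)|=7$) and $y_r\le n$ for all $r$.

Put $c=d+3$ and $K=m+d+5$. Let $(i,y)$ be the pair at time $n$. The root of
$V_n$ has label $m+d+4$ and left subtree $T(\beta_i)$. Its right subtree is a
path going right, with $y_r$ nodes labelled $m+2+r$ for each $r$, and with
enough nodes labelled $m+d+3$ to bring the size of $V_n$ to $cn$. Properties (i)
and (iii) follow.

For (ii), suppose that $V_n\sqsubseteq V_{n'}$ with $n<n'$, and let $(i',y')$ be
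the pair at time $n'$. The root goes to the root, and the root of $T(\beta_i)$
goes into the spine of $T(\beta_{i'})$. By \eqref{eq:reflect} we get
$\beta_i\le\beta_{i'}$, and hence $i=i'$. By injectivity, $y\le y'$ in every
coordinate. But $y$ decreases lexicographically within a phase, a contradiction.
\end{proof}

\paragraph{Storing trees.}
Fix $L$ and $x$, and let $k=K+1$. A node of a $K$-tree is stored as a
\emph{cell}. A cell has two children, its \emph{ports}, attached by edges of
level $1$. A cell with label $\lambda$ is itself attached to the root or to a
port, by an edge of level $k-\lambda\ge2$. Registers record the left ports, the
right ports and the cells of each label.

For cells $u$ and $v$, where $v$ has label $\lambda$, consider the condition
\begin{equation}\label{eq:child}
u\le_1p\le_{k-\lambda}v\quad\text{for some left (right) port }p.
\end{equation}
It can be asserted. It says that $v$ lies below the left (right) port of $u$ and
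that all cells between them have labels at least $\lambda$. This is exactly the
condition on an edge in the definition of $\sqsubseteq$.

Two registers $\Old$ and $\New$ will hold the cells of two separate subtrees of
the root. Runner may attach several cells to one port. The relation
$U\sqsubseteq\New$ still makes sense then, with everything below a port counted
as the subtree on that side. It is still true that a bijective embedding is an
isomorphism.

For $u,v\in\Old\cup\New$, write $u\prec v$ if one of the following holds:
\begin{itemize}
\item $u\in\Old$ and $v\in\New$;
\item $u\le_1p\le_kv$ for some port $p$;
\item $w\le_1p\le_ku$ and $w\le_1p'\le_kv$ for some cell $w$, left port $p$ and
right port $p'$.
\end{itemize}
This relation can be asserted. It is contained in a strict linear order, namely
a preorder traversal of $\Old$ followed by one of $\New$. It equals that order
if no port has two children. By a \emph{walk} we mean a loop in which Runner
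chooses cells $u_1\prec u_2\prec\cdots$ and decides when to finish. Every walk
is finite, but it may skip cells.

\paragraph{The audit.}
Call a pair of trees \emph{legal} if it is $(V_n,V_{n+1})$ with
$n_0\le n<n_1$, or if it is $(V_{n_1},V_{n_1})$ and $x\notin L$. A legal pair is
determined by its total size. To verify legality in spite of skipped cells, we
repeat the verification forever and make every skip permanent. That an infinite
computation in bounded space is eventually free of losses is an idea used by
Mayr \cite{mayr} for lossy counter machines.

\begin{lemma}\label{lem:audit}
One can construct, in time polynomial in $|x|$, a program \textsc{Audit} in
which Stopper has no choices and which has the following properties.
\begin{enumerate}
\item[(a)] If $(\Old,\New)$ stores a legal pair, Runner can play forever.
\item[(b)] If Runner can play forever, then $U\sqsubseteq\Old$ and
$U'\sqsubseteq\New$ for some legal pair $(U,U')$.
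\end{enumerate}
\end{lemma}

\begin{proof}
Consider a deterministic Turing machine that has $x$ in its finite control and
starts on a blank tape of $s$ squares with marked ends. It computes the legal
pair $(U,U')$ of total size $s$, and rejects if there is none. By
Lemma~\ref{lem:seq}(iii), it can do so without leaving the tape. It identifies
the squares with the nodes of $U$ and then of $U'$, in preorder. It then issues
a series of \emph{claims}, each by marking one or two squares and entering a
special state. It claims that each square has the right label and belongs to
$\Old$ or $\New$ as appropriate, and that each edge of $U$ and $U'$ satisfies
\eqref{eq:child}. Then it accepts. The machine does not check its claims.

Write the machine's configurations as words in $\Sigma^s$, where $|\Sigma|$ is
polynomial in $|x|$. Add a second track that holds a counter in base
$|\Sigma|$. A \emph{reset} replaces a word by the initial configuration of the
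same length, with the counter at its maximum. A \emph{step} replaces a
non-halting configuration with a positive counter by the next configuration, and
decrements the counter. \textsc{Audit} starts with one reset. After that it
allows steps, and it allows resets from accepting configurations only. Each of
these operations is recognized by a finite automaton of polynomial size that
reads pairs of an old and a new letter.

We keep one register and one spare register for each letter. At first, all cells
of $\Old\cup\New$ hold a dummy letter. An operation is carried out by a
non-empty walk through cells that hold letters. At each cell Runner names a new
letter, the cell is added to the spare register of that letter, and the finite
control advances the automaton. When the walk ends, the play stops unless the
automaton accepts. If the new configuration issues a claim, the claim is
asserted for the marked cells, which were given pebbles during the walk. Finally
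the spare registers overwrite the letter registers and are emptied, and the next
operation begins. A skipped cell never holds a letter again.

For (a), Runner visits all cells in every walk. A halting computation has fewer
than $|\Sigma|^s$ steps, so the counter suffices. All claims are true, so he can
repeat the computation forever.

For (b), an infinite play contains infinitely many operations. The set of cells
that hold letters never grows, so it is eventually constant. From then on all
walks visit the same cells in the same order, and each operation reads exactly
the word written by the previous one. Because of the counter, there are
infinitely many resets. Between two consecutive late resets the machine performs
a complete accepting computation on this fixed sequence of cells, and all its
claims are true. These claims give the two embeddings.
\end{proof}

\begin{theorem}\label{thm:main}
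For a language $L$, the following are equivalent.
\begin{enumerate}
\item $L$ is provably recursive in \CA.
\item $L$ has a polynomial-time many-one reduction to $\Sat_k$ for some $k$.
\item $L$ has a polynomial-time many-one reduction to $\Sat(A,\G)$ for some $A$
and some chain $\G$.
\end{enumerate}
\end{theorem}

\begin{proof}
Clearly 2 implies 3, and 3 implies 1 by Theorem~\ref{thm:alg}. Assume 1. The
number $k=K+1$ depends only on $L$. Given $x$, we construct a program that first
builds $V_{n_0}$ in $\Old$, by a fixed sequence of instructions, and then
repeats the following round.
\begin{enumerate}
\item[(R1)] Runner walks through $\Old$. He may create one cell for each cell he
visits, and $c$ further cells. He chooses their labels, and they are put in
$\New$. The first is attached to the root, and each later one to a port, chosen
by him, of a cell in $\New$.
\item[(R2)] Stopper either sends the play to \textsc{Audit} or lets it continue.
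\item[(R3)] $\Old:=\New$ and $\New:=\emptyset$.
\end{enumerate}
The program can be written down in polynomial time. By Lemma~\ref{lem:game}, it
suffices to show that Stopper wins if and only if $x\in L$.

If $x\notin L$, Runner builds $V_{n_0+1},\dots,V_{n_1}$ and then $V_{n_1}$ again
and again. The pair is legal in every round, so he survives an audit, and every
play is infinite.

Let $x\in L$. Stopper orders an audit as soon as Runner cannot survive one.
Suppose that a round starts with a copy of $V_n$ in $\Old$, and that she orders
no audit in it. By Lemma~\ref{lem:audit}(b), there is $j<n_1$ with
$V_j\sqsubseteq V_n$ and $V_{j+1}\sqsubseteq\New$. Comparing sizes gives
$j\le n$, and Lemma~\ref{lem:seq}(ii) gives $j\ge n$. So $n=j<n_1$. Moreover,
$\New$ has at most $cn+c=|V_{n+1}|$ cells, so it is a copy of $V_{n+1}$. Thus
$n$ increases in every round without an audit and cannot pass $n_1$. Stopper
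therefore eventually orders an audit, and the play stops.
\end{proof}

\begin{corollary}\label{cor:unprov}
\begin{enumerate}
\item[(a)] For some $k$, the decidable problem $\Sat_k$ is not provably
recursive in \ATR. In particular, it is not provably recursive in Peano
arithmetic and does not belong to $\FF_{\varepsilon_0}$.
\item[(b)] The satisfiability problem in which $A$ and a chain $\G$ are part of
the input is decidable, but is not provably recursive in \CA.
\end{enumerate}
\end{corollary}

\begin{proof}
(a) Let $L$ consist of the \ATR-proofs $y$ of statements ``machine $e$ halts on
all inputs'' for which $e$ rejects $y$. By diagonalization, $L$ is not provably
recursive in \ATR. It is provably recursive in \CA, since that theory proves
that \ATR\ has a countable $\omega$-model \cite[Section VII.2]{sosoa}. Now apply
Theorem~\ref{thm:main}. For the last assertion, recall that \ATR\ proves
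$F_{\varepsilon_0}$ total.

(b) Call this problem $S$, and suppose that it is provably recursive in \CA.
Then so is the set $L$ of words $x=e\#0^j$ on which machine $e$ halts within
$2^{|x|}$ steps with an output outside $S$. By Theorem~\ref{thm:main}, some
machine $e$ reduces $L$ to $S$ in polynomial time. For large $j$, the word
$e\#0^j$ then belongs to $L$ if and only if it does not.
\end{proof}

\section{Incomparable Groups and a Single Agent}\label{sec:queue}

Both remaining lower bounds store a queue along one path of a configuration.
Encodings of faulty queues in logics are well known, for example from metric
temporal logic \cite{ow}. Here two incomparable groups remove the faults.

A \emph{queue machine} has a finite control and one queue. Its transitions
$(q,!c,q')$ write a letter and its transitions $(q,?c,q')$ read a letter.
Deciding whether it can go from $q_0$ to $q_f$, with the queue empty at both
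ends, is $\Sigma^0_1$-complete.

\begin{theorem}\label{thm:undec}
If $\G$ is not a chain, then $\Sat(A,\G)$ is $\Sigma^0_1$-complete.
\end{theorem}

\begin{proof}
Membership was shown in Section~\ref{sec:tab}. Take groups $G_0,G_1$ and agents
$b_0\in G_0\setminus G_1$ and $b_1\in G_1\setminus G_0$. For an atom $z$ and
$i\in\{0,1\}$, abbreviate
\[
\mathsf{N}\phi=\Diamond_{b_0}(z\land\phi),\quad
\mathsf{W}\phi=\Box_{b_0}(\neg z\lor\phi),\quad
\mathit{on}_i=\Diamond_{b_i}\neg z,\quad
\mathit{off}_i=\Box_{b_i}z.
\]
Over other atoms, take mutually exclusive conjunctions of literals
$[\mathit{end}]$, $[\mathit{wr}]$ and $[c,i]$, for all letters $c$ and
$i\in\{0,1\}$. For $i,j\in\{0,1\}$ put
\begin{align*}
D={}&[\mathit{end}]\lor([\mathit{wr}]\land\mathsf{W}D)\lor
  \bigvee_{c,i}([c,i]\land\mathit{on}_i\land\mathsf{W}D),\\
L_{c,j}={}&([\mathit{wr}]\land\mathsf{W}L_{c,j})\lor
  ([c,j]\land\mathit{on}_j\land\mathsf{W}D)\lor
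  \bigvee_{c',i}([c',i]\land\mathit{off}_i\land\mathsf{W}L_{c,j}),\\
Q_{q,i,j}={}&\bigvee_{(q,!c,q')}([\mathit{wr}]\land\mathsf{W}L_{c,j}\land
  \exists_{G_j}\mathsf{N}Q_{q',i,1-j})\ \lor
  \bigvee_{(q,?c,q')}([c,i]\land\mathit{off}_i\land\mathsf{N}Q_{q',1-i,j}),
\end{align*}
with the extra disjunct $[\mathit{end}]$ in the last equation if $q=q_f$. The
formula is $D\land\exists_{G_0}(z\land Q_{q_0,1,1})$.

A state $q$ with queue $c_m\cdots c_{n-1}$, where $1\le m\le n$, is represented
by a path $u_0,\dots,u_n$ in which the edge leaving $u_r$ carries
$G_{r\bmod2}$. The nodes before $u_m$ are labelled $D$. For $m\le r<n$, the node
$u_r$ is labelled $L_{c_r,\,r\bmod2}$. The node $u_n$ is labelled $z$ and
$Q_{q,\,m\bmod2,\,n\bmod2}$. We apply Lemma~\ref{lem:rules} to this
configuration. To avoid a clash, all nodes must select the same code.

The code $[\mathit{end}]$ is possible exactly when $q=q_f$ and the queue is
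empty, and it leaves no demand. The code $[\mathit{wr}]$ extends the path by one
node and leaves a single demand, at the last node. Since $z$ holds after this
demand, it leads to the representation of the result of the write.

For the code $[c,i]$, where $i=m\bmod2$, let $I$ be the set of nodes that select
$\mathit{on}_i$. It contains $u_0,\dots,u_{m-1}$ and not $u_n$, and all nodes
outside it select $\mathit{off}_i$. The demand $\mathit{on}_i$ at $u\in I$ leads
to a realizable configuration exactly when $S_{b_i}(u)\subseteq I$. So $I$ must
be an initial segment of the path, and the group on the edge leaving it must
contain $b_i$. A node $u_r$ with $r\ge m$ can belong to $I$ only if $c_r=c$ and
$r\equiv i\pmod2$. Hence $I$ ends at $u_{m-1}$ or at $u_m$. The first case is
impossible, because $b_i\notin G_{1-i}$. Thus the first letter is $c$ and
exactly that letter is removed. The demand at $u_n$ leads to the representation
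of the result of the read.

It follows that the formula is satisfiable if and only if the machine has the
required run, by induction on the rank of $Q$ in one direction and on the length
of the run in the other.
\end{proof}

\begin{theorem}\label{thm:one}
For a single agent, satisfiability is $\FF_{\omega^\omega}$-complete.
\end{theorem}

\begin{proof}
Use the previous construction with $G_0=G_1=\{a\}$ and $b_0=b_1=a$, and add the
disjunct $Q_{q,1-i,j}$ to the equation for $Q_{q,i,j}$. Now $i$ can be chosen
freely, and $I$ may end at $u_{m-1}$. So a transition $?c$ either removes a
first letter $c$ or leaves the queue unchanged. Reverse time and exchange reads
with writes. The runs then become those of a machine whose writes may be lost.
Between two empty queues this is the same as allowing letters to be lost at any
time, since a letter that will be lost may as well be lost at once. Reachability
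for such lossy channel machines is $\FF_{\omega^\omega}$-hard
\cite{cs,schmitz}.

For the upper bound, let $N$ be the number of variables. Starting from a
realization, expand repeatedly as in Lemma~\ref{lem:rules}(a), always taking a
witness of least rank for a quantifier. Follow a sequence of occurrences, each
produced from the previous one. Ranks decrease along it, so no variable occurs
twice at the same node. No variable $\exists_{\{a\}}Y$ occurs twice at all: by
transitivity its second witness would also serve the first occurrence, with
smaller rank. So a basic configuration is reached within $N(N+1)$ expansions.

We may therefore let one call of \textsc{Search} try all sequences of at most
$N(N+1)$ expansions and then pass to the demands. With one agent $S_a(u)$ is the
path from the root to $u$, so the argument of every call is a word over an
alphabet of $2^N$ letters. In step~1 we use the subword order, which implies
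$\le$. Along a branch that has not been cut off, no word is a subword of a later
one, and the word at depth $i$ has length at most $1+iN(N+1)$. By the length
function theorem for Higman's lemma \cite{ss}, such a sequence has length at
most $F_{\omega^\omega}(p(N))$ for a primitive recursive $p$. The running time
is elementary in this bound.
\end{proof}

\section{Model Checking}\label{sec:mc}

Model checking asks whether a given finite model satisfies a given formula.
Achilleos and Lampis \cite{al} observed that one refinement quantifier lets
model checking express satisfiability, and that their tableau can be tied to a
given model. Both observations remain useful with recursion.

\begin{theorem}\label{thm:mc}
Theorems~\ref{thm:alg}, \ref{thm:main} and \ref{thm:undec} hold with model
checking in place of satisfiability. In item~2 of Theorem~\ref{thm:main}, the
group of all agents is added to the chain.
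\end{theorem}

\begin{proof}
For the lower bounds, let $\phi$ be a formula produced by one of our reductions,
and let $a$ be an agent that occurs in a modality of $\phi$. Let $M$ have one
state for each valuation of the atoms of $\phi$, and any of them as its point.
Give the total relation to the agents in the modalities of $\phi$, and the empty
relation to the others. Every model over these atoms and agents is an
$A$-refinement of some state of $M$. So $\phi$ is satisfiable if and only if
$M\models\exists_A\Diamond_a\phi$.

For Theorem~\ref{thm:main}, the model $M$ has polynomial size by
Lemma~\ref{lem:game}, and adding $A$ to a chain leaves a chain. For
Theorem~\ref{thm:undec}, use $\exists_{G_0}\exists_{G_1}$ in place of
$\exists_A$. This suffices because a $\{b_0,b_1\}$-refinement is a
$\{b_0\}$-refinement followed by a $\{b_1\}$-refinement
\cite[Proposition~3]{rml}.

For the upper bounds, let $s$ be a state of the input structure. Say that $C$ is
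\emph{realizable at $s$} if it has a realization whose root model is bisimilar
to $s$, and define weights using only such realizations. A configuration whose
node labels are all empty is realizable at every state, and we accept it at
once. Lemma~\ref{lem:rules}(a) is unchanged. For a basic $C$, let $C[a]$ be the
restriction of its tree to $S_a(\mathrm{root})$, with each $v$ labelled
$\{Z:\Box_aZ\in\Gamma(v)\}$. Then $C$ is realizable at $s$ if and only if
\begin{itemize}
\item it does not contain $\bot$, and all its literals are true at $s$;
\item for each demand $\delta=(u,\Diamond_aY)$, the configuration $C[\delta]$ is
realizable at some $a$-successor of $s$;
\item for each agent $a$, the configuration $C[a]$ is realizable at every
$a$-successor of $s$.
\end{itemize}
Necessity follows by the propagation in Lemma~\ref{lem:rules}(b), started at the
root for the last item. The weights decrease unless all node labels of $C$ are
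empty. For sufficiency, use the construction of that lemma with the valuation of
$s$, and attach the realizations from the last item as further successors. They
supply the Forth condition that makes the root model bisimilar to $s$.

As before, this gives finite tableaux, so model checking is recursively
enumerable. If $\G$ is a chain, run \textsc{Search} on pairs $(C,s)$ with these
rules, adding $s$ to the colour of the root and of no other node. Then $\le$
preserves the root and its state, so realizations at $s$ pull back. There are
still finitely many colours, and the proof of Theorem~\ref{thm:alg} applies.
\end{proof}

\end{document}
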